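# A SHORT PROOF OF SYMMETRIC ERROR ESTIMATES FOR DISCONTINUOUS GALERKIN APPROXIMATIONS OF A SEMILINEAR PARABOLIC CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the symmetric error estimate of Chrysafinos and Karatzas for the optimality system of a two-dimensional semilinear parabolic tracking problem. The nonlinearity is monotone with Lipschitz derivative, and the bounds that those authors impose on the state and on the discrete cost are retained. The estimate holds for data of any size once the penalty parameter α is below a data-dependent threshold, and for all α ≤ 1 when the data are small. A restriction of this kind is necessary. The order of the scheme, the time steps and the changes of subspace are arbitrary, and the factor $\alpha^{-2}$ improves to $\alpha^{-3/2}$.

## 1. Introduction

We consider the minimization of

$$J(y,g)=\frac12\int_0^T\|y-U\|_{L^2(\Omega)}^2dt+\frac\alpha2\int_0^T\|g\|_{L^2(\Omega)}^2dt \tag{1.1}$$

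over states $y$ and controls $g$ related by

$$y_t-\operatorname{div}[A(x)\nabla y]+\phi(y)=f+g\ \text{ in }(0,T)\times\Omega,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0. \tag{1.2}$$

The domain $\Omega\subset\mathbb R^2$ is bounded and Lipschitz, the matrix $A\in C^1(\bar\Omega)$ is symmetric and uniformly positive definite, and $0<\alpha\le1$.

The main theorem of Chrysafinos and Karatzas [4, Theorem 5.16] concerns discontinuous Galerkin (DG) time stepping for the optimality system. For small α, it bounds the state error $e$ and the adjoint error $r$ in $X=L^\infty[0,T;L^2(\Omega)]\cap L^2[0,T;H^1(\Omega)]$:

$$\|e\|_X^2+\frac1\alpha\|r\|_X^2\le\frac C{\alpha^2}\Big((\text{initial error})^2+(\text{projection error})^2+(\text{subspace error})^2\Big). \tag{1.3}$$

The constant is independent of α and of the discretization. The original proof uses an auxiliary optimality system, exponential interpolants, discrete characteristic functions, a compactness theorem, a boot-strap argument and a discrete Grönwall lemma.

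None of these is needed here. After the adjoint error is divided by $\alpha^{1/2}$, the error equations form a linear system with nonnegative potentials and skew-symmetric coupling. Three explicit tests show that this system is stable uniformly in α. One nonlinear remainder is left, of relative size $\alpha^{1/2}\|g\|_{L^2}$. It can be absorbed because the cost tends to zero with α.

The result is Theorem 5.2. Its Assumptions 2.1, 3.1 and 4.1 follow from those of [4], and it needs no condition on the time steps. Two points about the statement should be noted.

- Smallness of α enters [4] through its Lemma 5.9, with a threshold stated in terms of the Lipschitz constants. Our threshold also depends on the data. Remark 5.3 shows that it must, and that the original argument also restricts the data.
- The display in [4, Theorem 5.16] prints the subspace terms outside the bracket. We place them inside, as the introduction, the proof and Proposition 5.17 of that paper do.

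### 1.1. Related results

Symmetric estimates for uncontrolled equations with changing subspaces are due to Chrysafinos and Walkington [6], and Lemma 5.1 reproduces their treatment of the projection error. The Stokes control problem is studied in [5], and the lowest order scheme for semilinear problems with control constraints in [9].

For linear optimality systems, the scaling by $\alpha^{1/2}$, the weighted norm and the combination of direct and crossed tests are known. See Zulehner [11] and Gaspoz, Kreuzer, Veeser and Wollner [7, Remarks 2.5 and 3.3]. The crossed test is also the duality argument of [4, Lemma 5.9]. Ahmad Ali, Deckelnick and Hinze [1, 2] control the nonconvexity of semilinear elliptic problems through a small adjoint and an interpolation inequality, and we treat our remainder in the same way.

The test function $(t-t^{n-1})v_t$ is classical [10, Chapter 12]. Other routes to estimates at arbitrary times are surveyed in [8]. What we add is a stability lemma that allows large, merely square integrable potentials, and the observation that the required smallness of the adjoint is automatic as $\alpha\to0$.

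### 1.2. Synopsis

Section 2 fixes the notation. Section 3 shows that the cost tends to zero, and Section 4 proves the stability lemma. The error estimate follows in Section 5.

## 2. Preliminaries

Put $Q=(0,T)\times\Omega$ and $\varepsilon=\alpha^{1/2}$. The norms of $L^2(\Omega)$, $H^1(\Omega)$, $H^{-1}(\Omega)$ and $L^2(Q)$ are $\|\cdot\|_0$, $\|\cdot\|_1$, $\|\cdot\|_{-1}$ and $\|\cdot\|_Q$. The inner products of $L^2(\Omega)$ and $L^2(Q)$ are $(\cdot,\cdot)$ and $(\cdot,\cdot)_Q$. We abbreviate $L^p[0,T;Y(\Omega)]$ to $L^pY$ and set

$$\|v\|_X^2=\|v\|_{L^\infty L^2}^2+\|v\|_{L^2H^1}^2,\qquad \|v\|_\alpha^2=\|v\|_X^2+\varepsilon^{-1}\|v\|_Q^2 .$$

On $H_0^1(\Omega)$, the form $a(u,v)=\int_\Omega A\nabla u\cdot\nabla v\,dx$ has coercivity constant $\eta$ and continuity constant $C_c$. The solution space is $W=L^2H_0^1\cap H^1[0,T;H^{-1}(\Omega)]$.

Let $0=t^0<\dots<t^N=T$ be any partition, with $I_n=(t^{n-1},t^n]$ and $\tau_n=t^n-t^{n-1}$. Functions that are piecewise of class $W$ are extended by zero outside $(0,T]$. Their left and right limits at $t^n$ are $v^n$ and $v_+^n$, and $[v^n]=v_+^n-v^n$. In particular $[v^0]=v^0_+$ and $[v^N]=-v^N$. The DG form is

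$$B(u,v)=\sum_{n=1}^N\int_{I_n}\big(\langle u_t,v\rangle+a(u,v)\big)dt+\sum_{n=0}^{N-1}([u^n],v_+^n). \tag{2.1}$$

Integration by parts gives

$$B(u,v)=\sum_{n=1}^N\int_{I_n}\big(-\langle v_t,u\rangle+a(u,v)\big)dt-\sum_{n=1}^{N}(u^n,[v^n]). \tag{2.2}$$

Thus reversing time exchanges the two arguments of $B$. Averaging the two expressions gives

$$B(v,v)=\int_0^Ta(v,v)\,dt+\frac12\sum_{n=0}^N\|[v^n]\|_0^2. \tag{2.3}$$

**Assumption 2.1.** *The function $\phi\in C^1(\mathbb R)$ satisfies*

$$\phi(0)=0,\qquad \phi'\ge0,\qquad \phi'(0)\le L,\qquad |\phi'(s_1)-\phi'(s_2)|\le L|s_1-s_2|.$$

*It may also depend measurably on $(t,x)$, with a uniform $L$.*

**Remark 2.2.** This covers the nonlinearities of [4, Theorem 5.16]. Assumption 2.1 there gives the first three conditions, and either the fourth or the bound $|\phi''(s)|\le C|s|^{p-2}$ with $2<p\le3$. In the first case nothing more is needed.

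In the second case we use Assumption 4.2 of [4], a Lipschitz bound for $\phi$ in $L^2$. Applied to multiples of indicator functions, it gives $\phi'\le C_L$. With the hypothesis $s\phi(s)\ge c|s|^{p+1}$ of [4], this yields $c|s|^{p-1}\le C_L$. Hence $\phi''$ is bounded and the fourth condition holds again.

The last inequality also shows that those two hypotheses of [4] are compatible only on a bounded interval. They should be imposed on an interval containing $0$ and the values of the exact and discrete states. Continuing $\phi$ affinely outside that interval gives Assumption 2.1 and leaves the equations satisfied by these states and their adjoints unchanged. Our assumption has no such conflict: $\phi(s)=s|s|$ satisfies it on all of $\mathbb R$.

Let $y_{h0}$ be the discrete initial value, and let $M$ be a bound for $\|y_0\|_0$, $\|y_{h0}\|_0$, $\|f\|_{L^2H^{-1}}$ and $\|U\|_Q$. **From now on, $C$ depends only on $\Omega,T,\eta,C_c,L,M$, the polynomial degree $k$, and the constant $C_d$ of Assumption 3.1.**

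We need two standard tools. First, Ladyzhenskaya's inequality $\|v\|_{L^4(\Omega)}^2\le C\|v\|_0\|v\|_1$ on $H_0^1(\Omega)$ and Hölder's inequality give

$$\|v\|_{L^4(Q)}^2\le C\|v\|_{L^\infty L^2}\|v\|_{L^2H^1},\qquad |(mu,v)_Q|\le\|m\|_Q\|u\|_{L^4(Q)}\|v\|_{L^4(Q)}. \tag{2.4}$$

Second, a polynomial $q$ of degree at most $k$ with values in a Hilbert space $Y$ satisfies

$$\sup_{I_n}\big(\|q\|_Y^2+\tau_n^2\|q_t\|_Y^2\big)\le\frac C{\tau_n^2}\int_{I_n}(t-t^{n-1})\|q\|_Y^2dt\le\frac C{\tau_n}\int_{I_n}\|q\|_Y^2dt. \tag{2.5}$$

For scalar $q$ this is equivalence of norms on $(0,1)$ followed by scaling. The general case follows by summing over an orthonormal basis.

## 3. The continuous optimal control problem

### 3.1. The continuous optimality system

The first order conditions consist of (1.2) with $g=-\mu/\alpha$ and the adjoint equation

$$-\mu_t-\operatorname{div}[A\nabla\mu]+\phi'(y)\mu=y-U,\qquad \mu(T)=0.$$

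Let $(y,\mu)\in W\times W$ be any solution. By (2.4), $\phi(y)$ and $\phi'(y)\mu$ belong to $L^2(Q)$. Since $y$ and $\mu$ are continuous in time with values in $L^2(\Omega)$, (2.1) and (2.2) give

$$B(y,v)+(\phi(y)+\alpha^{-1}\mu,v)_Q=(y_0,v_+^0)+\int_0^T\langle f,v\rangle dt, \tag{3.1}$$

$$B(v,\mu)+(\phi'(y)\mu,v)_Q=(y-U,v)_Q \tag{3.2}$$

for every $v$ that is piecewise of class $W$. From [4, Assumption 5.1] we keep only the following bound.

**Assumption 3.1.** *$\alpha^{1/2}\|y\|_{L^\infty L^4}^2\le C_d$.*

### 3.2. Decay of the cost

For a global minimizer, comparison with a smooth state close to $U$ shows that $J\to0$ as $\alpha\to0$. The next lemma makes this comparison using only the equations, so it also covers local minimizers.

**Lemma 3.2.** *Under Assumptions 2.1 and 3.1, $J(y,g)\le C$. Moreover, for each $\delta>0$ there is $\alpha_0>0$ such that $2J(y,g)\le\delta^2$ whenever $\alpha\le\alpha_0$. The threshold depends only on $\delta$, on $U$, and on the quantities on which $C$ depends.*

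*Proof.* Let $R^2=2J(y,g)=\|y-U\|_Q^2+\alpha^{-1}\|\mu\|_Q^2$. Taking $v=\mu$ in (3.2) and using $\phi'\ge0$, we have

$$\|\mu\|_Q\le\varepsilon R,\qquad \tfrac12\|\mu(0)\|_0^2+\eta\|\mu\|_{L^2H^1}^2\le\varepsilon R^2. \tag{3.3}$$

Fix $w\in C_c^\infty(Q)$, and let $C_w$ denote constants that may also depend on $w$. Subtract (3.2) with $v=y-w$ from (3.1) with $v=\mu$:

$$R^2=(y-U,w-U)_Q+(y_0,\mu(0))+\int_0^T\langle f,\mu\rangle dt-B(w,\mu)-\big(\phi(y)+\phi'(y)(w-y),\mu\big)_Q .$$

Taylor's formula gives $|\phi(y)+\phi'(y)(w-y)|\le|\phi(w)|+L(y-w)^2$. Hence, by (3.3),

$$R^2\le R\|U-w\|_Q+C_w\varepsilon^{1/2}R+L\int_Q|\mu|(y-w)^2 . \tag{3.4}$$

For $w=0$ the integral is at most $T^{1/2}\|\mu\|_Q\|y\|_{L^\infty L^4}^2\le T^{1/2}C_dR$. Therefore $R\le C$.

Now (3.3) and Ladyzhenskaya's inequality give $\|\mu\|_{L^2L^4}\le C\varepsilon^{3/4}$. For general $w$, the integral in (3.4) is thus at most

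$$\|\mu\|_{L^2L^4}\|y-w\|_{L^\infty L^4}\|y-w\|_Q\le C_w\,\varepsilon^{3/4}\varepsilon^{-1/2}.$$

It follows that $R^2\le C\|U-w\|_Q+C_w\varepsilon^{1/4}$. Choose $w$ close to $U$ in $L^2(Q)$, and then take $\varepsilon$ small. □

## 4. The discrete optimal control problem

### 4.1. The fully-discrete optimality system

Let $k\ge0$, and let $U_h^1,\dots,U_h^N$ be finite-dimensional subspaces of $H_0^1(\Omega)$. The space $\mathcal U_h$ consists of the functions that, on each $I_n$, are polynomials of degree at most $k$ with values in $U_h^n$.

Summed over the time steps, the discrete system [4, (4.4)–(4.6)] asks for $y_h,\mu_h\in\mathcal U_h$ and $g_h=-\mu_h/\alpha$ such that, for all $v\in\mathcal U_h$,

$$B(y_h,v)+(\phi(y_h)+\alpha^{-1}\mu_h,v)_Q=(y_{h0},v_+^0)+\int_0^T\langle f,v\rangle dt, \tag{4.1}$$

$$B(v,\mu_h)+(\phi'(y_h)\mu_h,v)_Q=(y_h-U,v)_Q. \tag{4.2}$$

Let $\tilde y_h$ be the uncontrolled discrete state, which solves (4.1) with $\mu_h=0$. We adopt the standing convention of [4, Section 4.1]. Every discrete global minimizer satisfies it.

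**Assumption 4.1.** *$J(y_h,g_h)\le J(\tilde y_h,0)$.*

Testing the equation for $\tilde y_h$ with $\tilde y_h$ gives

$$\eta\|\tilde y_h\|_{L^2H^1}^2+\tfrac12\|\tilde y_{h+}^0\|_0^2\le M\big(\|\tilde y_h\|_{L^2H^1}+\|\tilde y_{h+}^0\|_0\big).$$

Consequently, with $C_0$ depending only on $\eta$,

$$\|y_h-U\|_Q^2+\alpha\|g_h\|_Q^2\le\|\tilde y_h-U\|_Q^2\le C_0M^2. \tag{4.3}$$

This is the only a priori bound on the discrete solution that we use.

### 4.2. A stability estimate

On $\mathcal U_h$ define $|||v|||^2=B(v,v)+\|v\|_\alpha^2$.

**Lemma 4.2.** *Let $b,c\in L^2(Q)$ be nonnegative, with $\|b\|_Q,\|c\|_Q\le K$. Given $\xi,\zeta\in\mathcal U_h$, put*

$$F(v)=B(\xi,v)+(b\xi+\varepsilon^{-1}\zeta,v)_Q,\qquad G(v)=B(v,\zeta)+(c\zeta-\varepsilon^{-1}\xi,v)_Q .$$

*If $|F(v)|,|G(v)|\le\Theta\,|||v|||$ for all $v\in\mathcal U_h$, then*

$$|||\xi|||+|||\zeta|||\le C\Theta,$$

*where $C$ may also depend on $K$.*

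*Proof.* Let $Z=|||\xi|||+|||\zeta|||$ and $H^2=B(\xi,\xi)+B(\zeta,\zeta)$. Then $H\le Z$, and by (2.3) and (2.4),

$$\|\xi\|_{L^4(Q)}^2+\|\zeta\|_{L^4(Q)}^2\le CHZ.$$

*Step 1: The energy norm.* In $F(\xi)+G(\zeta)$ the coupling terms cancel. Since $b,c\ge0$,

$$H^2\le F(\xi)+G(\zeta)\le\Theta Z. \tag{4.4}$$

*Step 2: The $L^2(Q)$ norm.* In $F(\zeta)-G(\xi)$ the terms containing $B$ cancel. Hence

$$\varepsilon^{-1}\big(\|\xi\|_Q^2+\|\zeta\|_Q^2\big)=F(\zeta)-G(\xi)+((c-b)\xi,\zeta)_Q\le C(\Theta+H)Z. \tag{4.5}$$

*Step 3: Arbitrary times.* Fix $n$ and take

$$v=\chi_{(0,t^n]}\,\xi+\chi_{I_n}(t-t^{n-1})\,\xi_t\in\mathcal U_h ,$$

where $\chi$ denotes an indicator function. By (2.5), the norms of $v$ in $L^2(Q)$, $L^2H^1$ and $L^\infty L^2$ are at most $C$ times those of $\xi$. The jumps of $v$ equal those of $\xi$ before $t^n$, equal $-v^n$ at $t^n$, and vanish afterwards. Thus $|||v|||\le CZ$ and $\|v\|_{L^4(Q)}^2\le CHZ$. From (2.1) and (4.5),

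$$\begin{aligned}
&\frac12\|\xi^n\|_0^2+\frac12\sum_{i=0}^{n-1}\|[\xi^i]\|_0^2+\int_{I_n}(t-t^{n-1})\|\xi_t\|_0^2dt\\
&\qquad=F(v)-\int_0^Ta(\xi,v)\,dt-(b\xi+\varepsilon^{-1}\zeta,v)_Q\le C(\Theta+H)Z .
\end{aligned}$$

We have $\sup_{I_n}\|\xi\|_0\le\|\xi^n\|_0+\tau_n\sup_{I_n}\|\xi_t\|_0$. So (2.5) with $q=\xi_t$ shows that the left side controls $\sup_{I_n}\|\xi\|_0^2$. The same argument applies to $\zeta$ and $G$ after reversing time, since the sign of the coupling played no role in this step. Therefore

$$\|\xi\|_{L^\infty L^2}^2+\|\zeta\|_{L^\infty L^2}^2\le C(\Theta+H)Z. \tag{4.6}$$

Adding (4.4)–(4.6) gives $Z^2\le C(\Theta+H)Z$. Using (4.4) again, $Z\le C\Theta+C(\Theta Z)^{1/2}$, and Young's inequality gives $Z\le C\Theta$. □

## 5. Error estimates for the optimality system

### 5.1. The projections

Let $P_n$ be the $L^2(\Omega)$ projection onto $U_h^n$. We use the standard DG projections $\Pi y,\Pi^*\mu\in\mathcal U_h$, which are those of [4, Definition 5.3]. They satisfy

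$$(\Pi y)^n=P_ny(t^n),\qquad(\Pi^*\mu)_+^{n-1}=P_n\mu(t^{n-1}),$$

and the errors $e_p=y-\Pi y$ and $r_p=\mu-\Pi^*\mu$ are $L^2$-orthogonal on each $I_n$ to the $U_h^n$-valued polynomials of degree less than $k$. Orthogonality fixes the first $k$ Legendre coefficients, and the end value fixes the last.

The subspace errors are

$$S_y=\sum_{n=1}^{N-1}\min\Big\{\|(I-P_n)y(t^n)\|_0^2,\ \frac{\|P_{n+1}(I-P_n)y(t^n)\|_{-1}^2}{\eta\tau_{n+1}}\Big\},$$

$$S_\mu=\sum_{n=1}^{N-1}\min\Big\{\|(I-P_{n+1})\mu(t^n)\|_0^2,\ \frac{\|P_n(I-P_{n+1})\mu(t^n)\|_{-1}^2}{\eta\tau_n}\Big\}.$$

Both vanish when $U_h^n$ does not depend on $n$.

**Lemma 5.1.** *For all $v\in\mathcal U_h$,*

$$|B(e_p,v)|\le C\big(\|e_p\|_X+S_y^{1/2}\big)|||v|||,\qquad |B(v,r_p)|\le C\big(\|r_p\|_X+S_\mu^{1/2}\big)|||v|||.$$

*Proof.* In (2.2) the terms with $v_t$ vanish by orthogonality. Also $e_p^n=(I-P_n)y(t^n)$ is orthogonal to $v^n$. Hence

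$$B(e_p,v)=\int_0^Ta(e_p,v)\,dt-\sum_{n=1}^{N-1}(e_p^n,[v^n]),\qquad (e_p^n,[v^n])=(P_{n+1}e_p^n,v_+^n).$$

The $n$th term is therefore bounded both by $\|e_p^n\|_0\|[v^n]\|_0$ and by $\|P_{n+1}e_p^n\|_{-1}\|v_+^n\|_1$. For each $n$, use the bound that corresponds to the minimum in $S_y$. By the Cauchy–Schwarz inequality, (2.5) and (2.3), the sum is bounded by

$$S_y^{1/2}\Big(\sum_{n=1}^{N-1}\big(\|[v^n]\|_0^2+\eta\tau_{n+1}\|v_+^n\|_1^2\big)\Big)^{1/2}\le CS_y^{1/2}B(v,v)^{1/2}.$$

Continuity of $a$ completes the first estimate. The second is its time reversal. □

### 5.2. Symmetric error estimates

Write $e=y-y_h$, $r=\mu-\mu_h$ and $e_0=y_0-y_{h0}$.

**Theorem 5.2.** *Let $(y,\mu)$ solve (3.1)–(3.2), let $(y_h,\mu_h)$ solve (4.1)–(4.2), and let Assumptions 2.1, 3.1 and 4.1 hold. There is $\alpha_0>0$, depending only on $U$ and on the quantities on which $C$ depends, such that for $\alpha\le\alpha_0$,*

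$$\|e\|_\alpha^2+\frac1\alpha\|r\|_\alpha^2\le C\Big(\|e_0\|_0^2+\|e_p\|_\alpha^2+S_y+\frac1\alpha\big(\|r_p\|_\alpha^2+S_\mu\big)\Big). \tag{5.1}$$

*In particular,*

$$\|e\|_X^2+\frac1\alpha\|r\|_X^2\le\frac C{\alpha^{3/2}}\Big(\|e_0\|_0^2+\|e_p\|_X^2+\|r_p\|_X^2+S_y+S_\mu\Big), \tag{5.2}$$

*which implies (1.3). If $M$ is sufficiently small, both estimates hold for all $\alpha\le1$. The constant is independent of α, of the partition and of the subspaces. For a fixed subspace, $S_y=S_\mu=0$.*

*Proof.* Split the errors as $e=e_p+\xi$ and $r=r_p+\varepsilon\zeta$, with $\xi,\zeta\in\mathcal U_h$. Put

$$E=\|e_0\|_0+\|e_p\|_\alpha+S_y^{1/2}+\varepsilon^{-1}\big(\|r_p\|_\alpha+S_\mu^{1/2}\big).$$

Let $b=\int_0^1\phi'(y_h+se)\,ds$. Let $(c,m)$ be either $(\phi'(y_h),\mu)$ or $(\phi'(y),\mu_h)$, and set $d=(\phi'(y)-\phi'(y_h))m$. For both choices,

$$\phi(y)-\phi(y_h)=be,\qquad \phi'(y)\mu-\phi'(y_h)\mu_h=cr+d,\qquad |d|\le L|m||e|.$$

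Moreover $0\le b,c\le L(1+|y|+|y_h|)$, so Lemma 3.2 and (4.3) give $\|b\|_Q,\|c\|_Q\le C$.

Subtract (4.1)–(4.2) from (3.1)–(3.2). The functionals of Lemma 4.2 become

$$\begin{aligned}
F(v)&=(e_0,v_+^0)-B(e_p,v)-(be_p+\varepsilon^{-2}r_p,v)_Q,\\
G(v)&=-\varepsilon^{-1}\big(B(v,r_p)+(cr_p-e_p+d,v)_Q\big).
\end{aligned}$$

Every term except the one containing $d$ is bounded by $CE\,|||v|||$. This follows from Lemma 5.1, from (2.4), and from the inequalities $\|v_+^0\|_0\le\|v\|_X$ and $\varepsilon^{-1}|(u,v)_Q|\le\|u\|_\alpha\|v\|_\alpha$. For the remaining term, (2.4) gives

$$\varepsilon^{-1}|(d,v)_Q|\le C\varepsilon^{-1}\|m\|_Q\,\|e\|_X\,|||v|||.$$

Lemma 4.2 and the triangle inequality now yield

$$\|e\|_\alpha+\varepsilon^{-1}\|r\|_\alpha\le C_*\big(E+\varepsilon^{-1}\|m\|_Q\,\|e\|_X\big),$$

where $C_*$ has the same dependence as $C$. The last term is absorbed on the left, and (5.1) follows, as soon as

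$$\varepsilon^{-1}\|m\|_Q\le\delta:=\frac1{2C_*}. \tag{5.3}$$

With $m=\mu$ we have $\varepsilon^{-1}\|m\|_Q\le(2J(y,g))^{1/2}$. Lemma 3.2 then gives (5.3) for $\alpha\le\alpha_0$.

For small data, take $m=\mu_h$ and the value of $\delta$ that belongs to $M=1$. By (4.3), condition (5.3) holds for every $\alpha\le1$ once $M\le\min\{1,\delta C_0^{-1/2}\}$.

Finally, (5.2) follows from (5.1) because $\|v\|_X^2\le\|v\|_\alpha^2\le2\alpha^{-1/2}\|v\|_X^2$. □

**Remark 5.3.** The threshold $\alpha_0$ cannot be independent of the data. Christof and Hafemeyer [3, Theorem 2.3 and Remark 2.5(iv)] prove the following. If $\mathcal S$ is a non-affine, weakly sequentially continuous map between Hilbert spaces and $\alpha>0$, then for some $U$ and $f$ the functional $\|\mathcal S(u)-U\|^2+\alpha\|u-f\|^2$ has two global minimizers.

Fix any $\alpha\le1$, any nonlinear $\phi=\phi(s)$ satisfying Assumption 2.1, and $y_0=y_{h0}=0$. Let $\mathcal S:L^2(Q)\to L^2(Q)$ send $f+g$ to $y$. This map is weakly sequentially continuous by the energy estimate and the Aubin–Lions lemma. It is injective, and it is not affine because its inverse is not affine on $C_c^\infty(Q)$. So some $U,f\in L^2(Q)$ produce two distinct optimal states. Both lie in $L^\infty H_0^1$, since $f+g-\phi(y)\in L^2(Q)$. Hence both satisfy Assumption 3.1 for some $C_d$.

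Let every $U_h^n$ be the span of the first $j$ Dirichlet eigenfunctions. For both solutions, the right side of (1.3) tends to zero as $\max\tau_n\to0$ and then $j\to\infty$. A sequence of discrete minimizers cannot converge to both, so (1.3) fails for at least one of them.

A restriction on the data is also implicit in Step 3 of the proof of [4, Theorem 5.11]. In the notation used there, the two requirements on $\rho$ combine to $CC_{st}^2/\eta+\beta\mathbf C\le(1+\beta)\eta/4$. No $\beta>0$ satisfies this once $CC_{st}^2/\eta$ and $\mathbf C$ both exceed $\eta/4$. Lemma 3.2 is what allows data of any size here.

## 6. Conclusion

For small α or small data, the symmetric estimate follows from one linear stability lemma and a bound on the cost. In the weighted norm $\|\cdot\|_\alpha$ the estimate is uniform in α. Neither quasi-uniform time steps nor a relation between the step size and α is required. The convergence rates of [4, Propositions 5.17 and 5.18] come from bounding the right side of (5.2). They therefore hold in the setting of Theorem 5.2, under their own regularity and mesh hypotheses, with $\alpha^{-3/2}$ in place of $\alpha^{-2}$.
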